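\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cp}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{prop}{Proposition}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{defi}[prop]{Definition}
\theoremstyle{definition}
\newtheorem{rmk}[prop]{Remark}

\title{Existence and breakdown of regular solutions\\
in stochastic advertising models with delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the optimal advertising problem of Gozzi and Marinelli, with
distributed delays in the state and in the control. We ask when its
Hamilton-Jacobi-Bellman equation has a solution with bounded gradient and
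continuous Hessian, to which their verification theorem applies. The lag
density is bounded and the cost is convex and superlinear. The utility is
concave, nondecreasing and not affine, and its first two derivatives are
bounded and uniformly continuous. A solution of this kind always exists if the
horizon is shorter than the first zero of the fundamental solution of the delay
equation. From that horizon on, if the lag density is positive, one fixed cost
rules it out for every utility and every intensity of the noise. When the zeros
satisfy a transversality condition, we give a necessary and sufficient
condition for existence. At such zeros, if advertising is still effective
there, we also find the jump of the Hessian and the optimal H\"older estimates.
In an example with constant kernels and $C^\infty$ utility and cost, the value
function is $C^{1,1}$ in the state but not twice differentiable, and this
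persists under perturbation of the kernels.
\end{abstract}

\section{Introduction}

In this paper we study how far the method of regular solutions can be pushed in
the stochastic advertising problem of Gozzi and Marinelli \cite{GM}. Their
model extends that of Nerlove and Arrow \cite{NA} by letting the drift of the
goodwill depend on past goodwill and on past advertising. They lift the problem
to a Hilbert space, in the manner of Vinter and Kwong \cite{VK}, and prove a
verification theorem for \emph{integral solutions} of the
Hamilton-Jacobi-Bellman (HJB) equation, which are twice continuously
differentiable in the state. They exhibit such a solution for linear utility
and quadratic cost, and leave open whether one exists in general.

Much has been learned since then about lower order regularity. Gozzi, Marinelli
and Savin \cite{GMS} proved concavity and local Lipschitz continuity of the
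value function, and de Feo \cite{dF} characterized it, for an infinite horizon,
as the unique viscosity solution. When only the control is delayed, Gozzi and
Masiero \cite{GMa} constructed differentiable solutions by partial smoothing,
and obtained second derivatives for Hamiltonians with Lipschitz derivative (see
also \cite{GMb}). The best result we know that allows both delays is due to de
Feo, \'Swi\k{e}ch and Wessels \cite{dFSW}. They prove $C^{1,1}$ regularity in
the state for a class of problems containing linear-convex ones, and use it to
construct optimal feedbacks. Their result also holds without noise, in which
case one does not expect more. We know of no earlier result that decides
whether a nondegenerate noise in the goodwill equation closes the gap between
$C^{1,1}$ and $C^2$ when both delays are present.

We show that it does not, and we locate the obstruction. We work under the
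hypotheses of section \ref{sec:model}, which are those of \cite{GM} with
nonzero noise, a bounded lag density, and a nondecreasing, non-affine utility
whose first two derivatives are bounded and uniformly continuous. By a
\emph{regular solution} we mean an integral solution with bounded gradient. Let
$R(\tau)$ and $\beta(\tau)$ be the effects on the terminal goodwill of a unit
shock and of a unit of advertising, when time $\tau$ remains. Delayed
forgetting can make $R$ vanish, and the delay in the control can keep $\beta$
from vanishing with it. At such an instant the firm still influences the
terminal goodwill while the noise does not. One instant is enough to destroy
the second derivative of the value function.

More precisely, let $T^*$ be the first zero of $R$. For horizons $T<T^*$ a
regular solution exists for every utility and cost. For $T\ge T^*$ and a
positive lag density, one fixed $C^{1,1}$ convex cost excludes regular
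solutions, whatever the other data (Theorem \ref{th:horizon}). We then consider
isolated zeros near which $\beta'$ is absolutely continuous and nonzero, and
call them transversal. If all zeros are transversal, a regular solution exists
if and only if the cost has no affine piece with slope in an explicit finite
union of intervals (Theorem \ref{th:criterion}). At a transversal zero with
$\beta\ne0$ the jump of the reciprocal of the second derivative is given by a
formula that does not contain the intensity of the noise (Theorem
\ref{th:jump}). On approaching such a zero, the Hessian obeys a uniform
H\"older estimate exactly when the derivative of the Hamiltonian is H\"older
with the same exponent (Theorem \ref{th:holder}). This is one derivative less
than the parabolic theory gives at the other times.

Several of our tools are classical. Passing to the forecast of the terminal
state is a reduction of the kind used by Artstein \cite{Art}. Taking marginal
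utility as the independent variable is familiar from portfolio theory, where
fast diffusion equations for the risk tolerance appear, e.g., in Musiela and
Zariphopoulou \cite{MZ}. Jumps of the Hessian at a transversal switching are
well known in deterministic control (see Noble and Sch\"attler \cite{NS}). Our
task is to show that they are not smoothed by a noise which is effective at all
neighbouring times, and that no other discontinuity arises. The main tool is an
occupation estimate (Lemma \ref{lem:occ}). Unlike those of Krylov \cite{Kry}
and of Kr\"uhner and Xu \cite{KX}, it rests on the drift and is uniform as the
diffusion vanishes. A different loss of regularity, for linear Kolmogorov
equations, was found by Hairer, Hutzenthaler and Jentzen \cite{HHJ}.

Section \ref{sec:model} describes the model, and section \ref{sec:line} reduces
it to an equation on the line. The critical horizon is identified in section
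\ref{sec:horizon}. Sections \ref{sec:trans} and \ref{sec:holder} deal with
transversal zeros. Section \ref{sec:examples} contains an explicit example with
smooth data, and a second one showing that transversality cannot be dropped.

\section{The advertising model}\label{sec:model}

The goodwill $y$ responds to the advertising rate $z$ according to
\[
dy(s)=\Big[a_0y(s)+\int_{-r}^0a_1(\xi)y(s+\xi)\,d\xi+b_0z(s)
+\int_{-r}^0b_1(\xi)z(s+\xi)\,d\xi\Big]ds+\sigma\,dW(s),
\]
where $W$ is a real Brownian motion. The controls are nonnegative, square
integrable and adapted to the filtration of $W$. The firm maximizes the
expected utility $\varphi_0(y(T))$ net of the running cost $h_0(z)$. The
following hypotheses are in force throughout the paper:
\begin{enumerate}
\item $\sigma>0$, $a_0\le0$, $b_0\ge0$, $a_1\in L^2([-r,0];\R)$ and
$b_1\in L^\infty([-r,0];\R_+)$;
\item $\varphi_0\in C^2(\R)$ is concave, nondecreasing and not affine, and
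$\varphi_0'$, $\varphi_0''$ are bounded and uniformly continuous;
\item $h_0:\R_+\to\R$ is continuous and convex, and $h_0(z)/z\to\infty$ as
$z\to\infty$.
\end{enumerate}
We set
\[
I=\big(\varphi_0'(+\infty),\varphi_0'(-\infty)\big)\subset(0,\infty),\qquad
K=\sup|\varphi_0''|,\qquad H(\psi)=\sup_{z\ge0}\big(\psi z-h_0(z)\big).
\]
The function $H$ is finite, convex and nondecreasing, and we denote by $\mu$
the measure $H''$. The maximizers in the definition of $H(c)$ form the interval
$[H'(c-),H'(c+)]$. Hence $\mu(\{c\})$ is the length of the interval on which
$h_0$ is affine with slope $c$. When this length is positive we speak of an
\emph{affine piece} of $h_0$.

We use the Markovian reformulation of \cite[Section 3]{GM}. On
$X=\R\times L^2([-r,0];\R)$ consider the generator
\[
Ax=\big(a_0x_0+x_1(0),\,a_1x_0-x_1'\big),\qquad
D(A)=\{x\in X: x_1\in W^{1,2},\ x_1(-r)=0\},
\]
and the vectors $B=(b_0,b_1)$, $G=(\sigma,0)$. The goodwill is the first
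component $Y_0$ of the mild solution of
\[
dY(s)=\big(AY(s)+Bz(s)\big)\,ds+G\,dW(s),\qquad Y(t)=x,
\]
where $x$ encodes the histories of $y$ and $z$. The objective functional and
the value function are
\[
J(t,x;z)=\E\Big[\varphi_0(Y_0(T))-\int_t^Th_0(z(s))\,ds\Big],\qquad
V(t,x)=\sup_zJ(t,x;z).
\]

\begin{defi}
A function $v\in C^{0,2}([0,T]\times X)$ is an \emph{integral solution} of the
HJB equation if, for all $t\in[0,T]$ and $x\in D(A)$,
\begin{equation}\label{eq:HJB}
v(t,x)=\varphi_0(x_0)+\int_t^T\Big[\tfrac12\tr(GG^*v_{xx})+\cp{Ax}{v_x}
+H(\cp{B}{v_x})\Big](s,x)\,ds .
\end{equation}
It is a \emph{regular solution} if in addition $v_x$ is bounded.
\end{defi}

The first notion is that of \cite{GM}. The bound on $v_x$ is natural because
$V$ is Lipschitz in $x$. It gives the following complement to their
verification theorem, in which no optimal control is assumed to exist.

\begin{prop}\label{prop:unique}
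Every regular solution coincides with $V$.
\end{prop}
\begin{proof}
By density it suffices to take $x\in D(A)$. Let $z$ be a bounded control that
is constant on each interval of a deterministic partition. We have $G\in D(A)$
and $A\int_0^se^{\theta A}B\,d\theta=e^{sA}B-B$. Hence $Y$ is a strong solution
with continuous paths in $D(A)$. For $s'<s$ write
$v(s,Y(s))-v(s',Y(s'))$ as
\[
[v(s,Y(s))-v(s,Y(s'))]+[v(s,Y(s'))-v(s',Y(s'))].
\]
Apply It\^o's formula for $C^2$ functions \cite{BNVW} to the first bracket and
\eqref{eq:HJB} to the second, and sum over finer and finer partitions. The
trace terms and the terms containing $A$ cancel in the limit, because $AY$ is
continuous and $v_x$, $v_{xx}$ are uniformly continuous on the compact set
$[t,T]\times Y([t,T])$. Taking expectations we get, with
$\psi(s)=\cp{B}{v_x(s,Y(s))}$,
\[
v(t,x)=J(t,x;z)+\E\int_t^T\big[H(\psi)-\psi z+h_0(z)\big]\,ds .
\]
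The integrand is nonnegative. By truncation and $L^2$ approximation, controls
of this kind suffice to compute $V$. Thus $v\ge V$.

Now choose $z=H'(\psi(s_k)+)$ on the $k$-th interval $[s_k,s_{k+1})$. These
controls are uniformly bounded, and the integrand is at most
$C|\psi(s)-\psi(s_k)|$. The paths $s\mapsto\int_t^se^{(s-\theta)A}Bz\,d\theta$
lie in a fixed compact subset of $X$ and are equicontinuous. So the integrand
tends to zero boundedly with the mesh, and $v\le V$.
\end{proof}

\section{Reformulation on the real line}\label{sec:line}

Let $R$ be the fundamental solution of the delay equation, that is, $R=0$ on
$(-\infty,0)$, $R(0)=1$ and
\[
R'(\tau)=a_0R(\tau)+\int_{-r}^0a_1(\xi)R(\tau+\xi)\,d\xi,\qquad\tau\ge0 .
\]
Then $w(\tau):=e^{\tau A^*}(1,0)=(R(\tau),R(\tau+\cdot))$. We put
\[
\beta(\tau)=\cp{w(\tau)}{B}=b_0R(\tau)+\int_{-r}^0b_1(\xi)R(\tau+\xi)\,d\xi,
\qquad\nu(\tau)=\tfrac12\sigma^2R(\tau)^2 .
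\]
On $\R_+$ the function $R'$ is locally absolutely continuous and $\beta$ is
locally Lipschitz. In particular
\begin{equation}\label{eq:nu}
\nu(\tau)=O(|\tau-\tau_0|^2)\quad\text{near every zero $\tau_0>0$ of $R$.}
\end{equation}
The variation of constants formula gives
\begin{equation}\label{eq:voc}
Y_0(T)=\cp{w(T-t)}{x}+\int_t^T\beta(T-s)z(s)\,ds+\sigma\int_t^TR(T-s)\,dW(s),
\end{equation}
which leads to the equation
\begin{equation}\label{eq:u}
u_\tau=\nu(\tau)u_{yy}+H(\beta(\tau)u_y),\qquad u(0,\cdot)=\varphi_0 .
\end{equation}
From now on $y$ is a real variable, and the remaining time $\tau$ ranges over
an arbitrarily long bounded interval starting at $0$.

Let $H_n$ and $\varphi_n$ be the convolutions of $H$ and $\varphi_0$ with a
smooth probability density supported in $[-1/n,1/n]$, and let $\nu_n=\nu+1/n$.
Denote by $u_n$ the solution of the uniformly parabolic problem \eqref{eq:u}
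with these data, and set
\[
p_n=\partial_yu_n,\qquad q_n=-\partial_y^2u_n,\qquad D_n=\beta H_n'(\beta p_n).
\]
If we first modify $H_n$ outside a large interval so that its derivatives are
bounded, the usual contraction argument gives a global classical solution whose
$y$-derivatives of positive order are bounded. They satisfy
\begin{align}
\partial_\tau p_n&=\nu_n\partial_y^2p_n+D_n\partial_yp_n,\label{eq:pn}\\
\partial_\tau q_n&=\nu_n\partial_y^2q_n+\partial_y(D_nq_n)
=\nu_n\partial_y^2q_n+D_n\partial_yq_n-\beta^2H_n''(\beta p_n)q_n^2.\label{eq:qn}
\end{align}
The maximum principle gives first $p_n\in\bar I$, so that the modification is
immaterial, then $q_n\ge0$, and then $q_n\le K$. Consequently $D_n$ is
nonincreasing in $y$, and $D_n$ and $\partial_\tau u_n$ are bounded. Here and
below, bounds and constants $C$ do not depend on $n$.

Given $(\tau,y)$ and $n$, let $Z$ solve
\[
dZ_s=D_n(\tau-s,Z_s)\,ds+\sqrt{2\nu_n(\tau-s)}\,dW_s,\qquad Z_0=y,\quad
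0\le s\le\tau,
\]
and put $P_s=p_n(\tau-s,Z_s)$, $Q_s=q_n(\tau-s,Z_s)$ and
$\Psi_s=\beta(\tau-s)P_s$. By \eqref{eq:pn} and \eqref{eq:qn}, with the
coefficients evaluated at $\tau-s$,
\begin{equation}\label{eq:PQ}
\begin{gathered}
dP=-\sqrt{2\nu_n}\,Q\,dW,\qquad
d\Psi=-\beta'P\,ds-\sqrt{2\nu_n}\,\beta Q\,dW,\\
Q_s-\int_0^s\beta^2Q^2H_n''(\Psi)\,ds'\quad\text{is a martingale.}
\end{gathered}
\end{equation}

\begin{prop}\label{prop:red}
The following assertions hold.
\begin{itemize}
\item[(i)] The functions $u_n$ and $p_n$ converge uniformly to functions $u$
and $p=u_y$, and
\begin{equation}\label{eq:V}
V(t,x)=u\big(T-t,\cp{w(T-t)}{x}\big).
\end{equation}
The function $p$ is continuous. It is nonincreasing and $K$-Lipschitz in $y$,
and its limits as $y\to\pm\infty$ are the endpoints of $I$. In particular
$V(t,\cdot)\in C^{1,1}(X)$.
\item[(ii)] Let $R(\bar\tau)\ne0$. For $\tau$ near $\bar\tau$ and $y\in\R$, the
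functions $q_n$ are uniformly equicontinuous and converge uniformly to
$q=-u_{yy}$, and \eqref{eq:u} holds classically. If $\bar\tau>0$, then on this
set $q>0$, and $q(\tau,\cdot)$ is bounded in $C^\alpha(\R)$ for each
$\alpha\in(0,1)$.
\item[(iii)] $p(\tau,\R)=I$ for every $\tau>0$.
\end{itemize}
\end{prop}
\begin{proof}
(i) Let $u(\tau,y)$ be the value of the problem with horizon $\tau$, utility
$\varphi_0$, cost $h_0$ and scalar state
\[
y+\int_0^s\beta(\tau-\theta)z(\theta)\,d\theta
+\sigma\int_0^sR(\tau-\theta)\,dW(\theta).
\]
By It\^o's formula the payoff of a control $z$ equals
\[
u_n(\tau,y)+\E\int_0^\tau\big[\psi z-h_0(z)-H_n(\psi)\big]\,ds+O(1/n),
\]
where $\psi$ is $\beta p_n$ evaluated along the state. The bracket is at most
$C/n$. For the Lipschitz feedback $z=H_n'(\psi)\ge0$ it is at least $-C/n$, by
Jensen's inequality and the identity $h_0(H'(\xi))=\xi H'(\xi)-H(\xi)$. Hence
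$|u_n-u|\le C/n$. This argument applies to any filtration for which $W$ is a
Brownian motion, so \eqref{eq:V} follows from \eqref{eq:voc}. The remaining
claims follow from $0\le q_n\le K$ and $|u-\varphi_0|\le C$.

(ii) Let $\Gamma$ be the heat kernel. Choose $\tau_1<\bar\tau$ with $R\neq0$ on
$[\tau_1,\bar\tau]$, or $\tau_1=0$ if $\bar\tau=0$, and set
$S_n(\tau)=\int_{\tau_1}^\tau\nu_n$. Then
\begin{equation}\label{eq:duhamel}
q_n(\tau)=\Gamma_{S_n(\tau)}*q_n(\tau_1)
+\int_{\tau_1}^\tau\partial_y\Gamma_{S_n(\tau)-S_n(\theta)}*(D_nq_n)(\theta)\,d\theta .
\end{equation}
Here $\nu_n$ is bounded away from zero and $D_nq_n$ is bounded. So the integral
is uniformly H\"older in $(\tau,y)$, with any exponent less than one in $y$.
The first term is uniformly Lipschitz away from $\tau_1$. If $\tau_1=0$ it is
uniformly equicontinuous up to $\tau=0$, since $\varphi_0''$ is uniformly
continuous. Together with (i) this gives the convergence of $q_n$, equation
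\eqref{eq:u} and the H\"older bound. The parabolic Harnack inequality for
equations in divergence form with bounded coefficients \cite{AS} applies to
\eqref{eq:qn} with constants independent of $n$. As $q(\tau,\cdot)\not\equiv0$
by (i), it gives $q>0$.

(iii) Take $\tau'\in(0,\tau)$ with $R(\tau')\ne0$. By (ii), $p(\tau',\cdot)$
has values in $I$. Since $P$ is a martingale and $D_n$ is bounded, $p(\tau,y)$
lies between the two numbers $\E\,p(\tau',y\pm C+N)$, where $N$ is Gaussian.
Both belong to $I$. Surjectivity follows from (i).
\end{proof}

\begin{rmk}\label{rmk:transfer}
Suppose that $R$ has finitely many zeros in $[0,T]$ and that
$u\in C^{0,2}([0,T]\times\R)$. Then $V$ is a regular solution. Indeed,
\eqref{eq:u} holds everywhere by continuity, $V_x=pw$ and
$V_{xx}=-q\,w\otimes w$ are bounded and continuous, and
$\frac{d}{d\tau}\cp{w(\tau)}{x}=\cp{w(\tau)}{Ax}$ for $x\in D(A)$. In the other
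direction, $u$ inherits the regularity of $V$ wherever $\beta\ne0$, because
$u(\tau,y)=V(T-\tau,yB/\beta(\tau))$.
\end{rmk}

We shall look at $u$ through its conjugate
\[
g(\tau,\pi)=\sup_{y\in\R}\big(u(\tau,y)-\pi y\big),\qquad\pi\in I .
\]
It is convex in $\pi$. When $p(\tau,\cdot)$ is strictly decreasing,
$-g_\pi(\tau,\cdot)$ is its inverse. If $\tau>0$ and $R(\tau)\ne0$, it follows
that $\rho:=g_{\pi\pi}$ exists and that
\begin{equation}\label{eq:g}
\rho(\tau,p(\tau,y))=\frac1{q(\tau,y)},\qquad
g_\tau=H(\beta\pi)-\frac{\nu}{\rho}.
\end{equation}
An integrated form of the second identity holds at all times.

\begin{lem}\label{lem:hopf}
For $0\le\tau'<\tau$ and $\pi\in I$,
\[
\Big|g(\tau,\pi)-g(\tau',\pi)-\int_{\tau'}^\tau H(\beta(\theta)\pi)\,d\theta\Big|
\le K\int_{\tau'}^\tau\nu(\theta)\,d\theta .
\]
\end{lem}
\begin{proof}
The conjugate $g_n$ of $u_n$ is Lipschitz in $\tau$, and the supremum defining
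it is attained. For almost every $\tau$, $\partial_\tau g_n$ equals the value
of $\partial_\tau u_n$ at a maximizer, that is, $H_n(\beta\pi)-\nu_nq_n$.
Integrate and let $n\to\infty$.
\end{proof}

By \eqref{eq:nu}, the error is $O(\eps^3)$ on an interval of length $\eps$
ending at a zero of $R$. It is therefore too small to affect second differences
with step $\eps$. All our lower bounds come from this observation.

\section{The critical horizon}\label{sec:horizon}

Let $T^*=\inf\{\tau>0:R(\tau)=0\}\in(0,\infty]$. This number depends only on
$a_0$ and $a_1$, and it is infinite when $a_1\ge0$.

\begin{thm}\label{th:horizon}
\begin{itemize}
\item[(i)] If $T<T^*$, then $V$ is a regular solution.
\item[(ii)] Let $T\ge T^*$, and assume that $b_1$ does not vanish almost
everywhere on $[-(r\wedge T^*),0]$. If the slopes of the affine pieces of $h_0$
are dense in $\R_+$, then $V\notin C^{0,2}([0,T]\times X)$ and there is no
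regular solution.
\end{itemize}
\end{thm}

A cost as in (ii) is given by $h_0'(z)=|E\cap[0,z]|$, where $E$ is a closed,
periodic, nowhere dense set of positive measure. It is convex, of class
$C^{1,1}$ and of quadratic growth. Its derivative maps the dense open set
$\R_+\setminus E$ onto a dense set of slopes.

\begin{proof}
Part (i) follows from Proposition \ref{prop:red}(ii) and Remark
\ref{rmk:transfer}.

In (ii) we have $\beta(T^*)=\int b_1(\xi)R(T^*+\xi)\,d\xi>0$. Suppose that
$V\in C^{0,2}$. By Remark \ref{rmk:transfer}, $q=-u_{yy}$ exists and is
continuous up to $\tau=T^*$. Since $p(T^*,\cdot)$ is not constant,
$q(T^*,\cdot)$ is positive on some interval. By the density assumption this
interval contains a point $y_0$ such that, with $p_0=p(T^*,y_0)$, the number
$c=\beta(T^*)p_0$ is an atom of $\mu$.

Write $\delta_\eps f=f(p_0+\eps)-2f(p_0)+f(p_0-\eps)$. Since $q(T^*,y_0)>0$,
the derivative $g_{\pi\pi}$ exists and is continuous near $(T^*,p_0)$ in
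$\{\tau\le T^*\}$. Hence
$\delta_\eps g(T^*,\cdot)-\delta_\eps g(T^*-\eps,\cdot)=o(\eps^2)$, and Lemma
\ref{lem:hopf} yields
\[
\int_{T^*-\eps}^{T^*}\delta_\eps\big[H(\beta(\tau)\,\cdot)\big]\,d\tau=o(\eps^2).
\]
On the other hand, the integrand equals
\[
\int\big(\beta(\tau)\eps-|\xi-\beta(\tau)p_0|\big)^+\mu(d\xi)
\ge\mu(\{c\})\big(\beta(\tau)\eps-p_0|\beta(\tau)-\beta(T^*)|\big)^+ .
\]
As $\beta$ is Lipschitz, this is at least $\mu(\{c\})\beta(T^*)\eps/2$ on a
fixed fraction of the interval of integration, which is a contradiction. The
last claim follows from Proposition \ref{prop:unique}.
\end{proof}

\section{The case of transversal zeros}\label{sec:trans}

We now determine which costs admit a regular solution beyond $T^*$.

\begin{defi}
A zero $\tau_0>0$ of $R$ is \emph{transversal} if it is isolated, $\beta$ has
an absolutely continuous derivative near $\tau_0$, and $\beta'(\tau_0)\ne0$.
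\end{defi}

\begin{rmk}
We have
\[
\beta'(\tau)=b_0R'(\tau)+b_1(-\tau)\mathbf 1_{\{\tau<r\}}
+\int_{-(r\wedge\tau)}^0b_1(\xi)R'(\tau+\xi)\,d\xi .
\]
So if $b_1$ is absolutely continuous, a simple zero $\tau_0\ne r$ is
transversal for all values of $b_0$ with at most one exception.
\end{rmk}

Near a transversal zero the process $\Psi$ in \eqref{eq:PQ} has a drift of one
sign. The next lemma uses this to bound the drift of $Q$ by the mass of
$H_n''$, however concentrated that mass may be.

\begin{lem}\label{lem:occ}
Let $m\in C^1([0,\ell])$ be positive with $|m'|\le L$, and let $\zeta\le\ell$
be a stopping time. Let $\Psi_0$ be deterministic and
$d\Psi_s=\lambda_s\,ds+\sqrt2\,m(s)\gamma_s\,dW_s$, where the adapted bounded
coefficients satisfy $\lambda_s\ge\lambda>0$ and $|\gamma_s|\le\delta$ for
$s\le\zeta$. Then, for every continuous $f\ge0$ with compact support,
\[
\E\int_0^\zeta\gamma_s^2f(\Psi_s)\,ds\le\frac{2\delta^2}{\lambda}
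\int_\R\Big[\exp\Big(-\frac{\lambda(\Psi_0-\xi)^+}{2\delta^2m(0)^2}\Big)
+\frac{4L^2\delta^2\ell}{\lambda^2}\Big]f(\xi)\,d\xi .
\]
\end{lem}
\begin{proof}
Put $\vartheta=\lambda/(2\delta^2)$, $k(s)=\vartheta/m(s)^2$ and
\[
\Lambda(s,\psi)=\int_{-\infty}^\psi(1-e^{-j})f(\xi)\,d\xi,\qquad
j=k(s)(\psi-\xi).
\]
Then $0\le\Lambda\le\int f$, and
\[
\Lambda_\psi=k\int_{-\infty}^\psi e^{-j}f\,d\xi,\qquad
\Lambda_{\psi\psi}=kf(\psi)-k\Lambda_\psi,\qquad
\Lambda_s\ge-\frac{2L}{m}\int_{-\infty}^\psi je^{-j}f\,d\xi .
\]
Since $\vartheta\gamma_s^2\le\lambda/2$, up to time $\zeta$ we have
\begin{align*}
\Lambda_s+\lambda_s\Lambda_\psi+m^2\gamma_s^2\Lambda_{\psi\psi}
&\ge\vartheta\gamma_s^2f(\psi)
+\int_{-\infty}^\psi\Big(\frac{\lambda\vartheta}{2m^2}-\frac{2Lj}{m}\Big)e^{-j}f\,d\xi\\
&\ge\vartheta\gamma_s^2f(\psi)-\frac{2L^2}{\lambda\vartheta}\int f .
\end{align*}
In the last step we minimized over $1/m$ and used $j^2e^{-j}\le1$. It\^o's
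formula now gives
\[
\vartheta\,\E\int_0^\zeta\gamma_s^2f(\Psi_s)\,ds
\le\int f-\Lambda(0,\Psi_0)+\frac{2L^2\ell}{\lambda\vartheta}\int f,
\]
which is the claim.
\end{proof}

For a transversal zero $\tau_0$ and a point $y_0\in\R$ we use the notation
\begin{equation}\label{eq:not}
\beta_0=\beta(\tau_0),\quad\beta_0'=\beta'(\tau_0),\quad\kappa=-\sgn\beta_0',
\quad p_0=p(\tau_0,y_0)\in I,\quad c=\beta_0p_0 .
\end{equation}

\begin{prop}\label{prop:limit}
Let $\tau_0$ be a transversal zero and let $y_0\in\R$.
\begin{itemize}
\item[(i)] On a neighbourhood of $(\tau_0,y_0)$ the functions $q_n$, for $n$
large, are bounded below by a positive constant.
\item[(ii)] There is $q_0>0$ such that $q(\tau,y)\to q_0$ whenever
$(\tau,y)\to(\tau_0,y_0)$ with $\tau\ne\tau_0$ and
\begin{equation}\label{eq:ahead}
\frac{\kappa\,(\beta(\tau)p(\tau,y)-c)}{\nu(\tau)}\to+\infty .
\end{equation}
If $\beta_0=0$ or $\mu(\{c\})=0$, condition \eqref{eq:ahead} can be omitted.
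\end{itemize}
\end{prop}
\begin{proof}
Fix $\eta>0$ with $[p_0-2\eta,p_0+2\eta]\subset I$. Take
$0<\eps<\min(\eta,\tau_0)$ so small that, on
$J_\eps=[\tau_0-\eps,\tau_0+\eps]$, the function $R$ has no other zero and
$-\kappa\beta'\ge|\beta_0'|/2$. Put $\tau_1=\tau_0-\eps$. Start $Z$ from a
point $(\tau,y)$ with $\tau\in J_\eps$ and $|p(\tau,y)-p_0|<\eta/4$, and take
$n$ so large that $|p_n-p|<\eta/4$. Set
\[
\ell=\tau-\tau_1,\qquad\zeta=\ell\wedge\inf\{s:|P_s-p_0|=\eta\}.
\]
Up to time $\zeta$ we have $|\Psi-c|\le C_1\eta$, and the drift of $\kappa\Psi$
is at least $\lambda:=|\beta_0'|p_0/4$. Let $\chi:\R\to[0,1]$ be continuous,
equal to one for $|\xi-c|\le C_1\eta$ and to zero for $|\xi-c|\ge2C_1\eta$.
Lemma \ref{lem:occ} applies to $\kappa\Psi$ with
\[
\gamma_s=-\kappa\beta(\tau-s)Q_s,\qquad m(s)=\sqrt{\nu_n(\tau-s)},\qquad
f(\xi)=(\chi H_n'')(\kappa\xi),
\]
and $L=\sigma\sup|R'|$. Note that $\int f\le C$. By \eqref{eq:PQ}, every
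stopping time $\zeta'\le\zeta$ satisfies
\begin{gather}
q_n(\tau,y)=\E Q_{\zeta'}-\E\int_0^{\zeta'}\gamma_s^2f(\kappa\Psi_s)\,ds,
\label{eq:stop}\\
\PP(|P_{\zeta'}-p_0|=\eta)\le\frac{8}{\eta^2}\,
\E\int_0^{\zeta'}\nu_nQ^2\,ds.\label{eq:exit}
\end{gather}

(i) The set $\{|p(\tau_1,\cdot)-p_0|\le2\eta\}$ is compact. By Proposition
\ref{prop:red}(ii) there is thus $d_0\in(0,1)$ such that, for $n$ large,
$q_n(\tau_1,\cdot)\ge d_0$ wherever $|p_n(\tau_1,\cdot)-p_0|\le\eta$. Let
$0<d\le d_0$, suppose $q_n(\tau,y)<d$, and take
$\zeta'=\zeta\wedge\inf\{s:Q_s=d\}$. Then $Q_{\zeta'}\ge d$ outside the event
in \eqref{eq:exit}, whose probability is at most $Cd^2$. Lemma \ref{lem:occ},
with $\delta=d\max_{J_\eps}|\beta|$, bounds the last expectation in
\eqref{eq:stop} by $Cd^2$. So $q_n(\tau,y)\ge d-Cd^2$, with $C$ independent of
$d$ and of the starting point. Choosing $d$ with $Cd\le1/2$, we get
$q_n(\tau,y)\ge d/2$ in all cases.

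(ii) Let $U_n(\tau,y)=\E Q_\ell=\E\,q_n(\tau_1,Z_\ell)$. Since $D_n$ is
nonincreasing, $Z_\ell$ is a $1$-Lipschitz function of $y$. Thus
$U_n(\tau,\cdot)$ has the modulus of continuity of $q_n(\tau_1,\cdot)$, which
is uniform in $n$. For $\tau_1\le\tau'\le\tau$ we also have
$U_n(\tau,y)=\E\,U_n(\tau',Z_{\tau-\tau'})$ and
$\E|Z_{\tau-\tau'}-y|\le C\sqrt{\tau-\tau'}$. Hence the $U_n$ are
equicontinuous on $J_\eps\times\R$.

Now take $\zeta'=\zeta$ and $\delta=K\max_{J_\eps}|\beta|$. By \eqref{eq:exit},
$|\E Q_\zeta-U_n(\tau,y)|\le C\eps/\eta^2$. The measures $\chi H_n''\,d\xi$
converge weakly to $\chi\mu$. For $\tau\ne\tau_0$, identity \eqref{eq:stop} and
Lemma \ref{lem:occ} therefore give
\begin{multline*}
\limsup_{n\to\infty}|q(\tau,y)-U_n(\tau,y)|
\le\frac{C\eps}{\eta^2}
+C\delta^2\Big[\eps+\mu\big(\{0<|\xi-c|\le2C_1\eta\}\big)\Big]\\
+C\delta^2\mu(\{c\})
\exp\Big(-\frac{\lambda\,[\kappa(\beta(\tau)p(\tau,y)-c)]^+}{2\delta^2\nu(\tau)}\Big),
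\end{multline*}
where $C$ and $C_1$ are independent of $\eps$ and $\eta$. Under
\eqref{eq:ahead} the last term tends to zero. By equicontinuity of the $U_n$,
any two limit values of $q$ under \eqref{eq:ahead} then differ by at most twice
the sum of the other terms on the right. Letting $\eps\to0$ and then
$\eta\to0$, we see that they coincide. The limit is positive by (i).

If $\mu(\{c\})=0$ the last term is absent, and if $\beta_0=0$ it is
$O(\eps^2)$ because $\delta=O(\eps)$. In both cases \eqref{eq:ahead} is not
needed.
\end{proof}

By (i), $p(\tau_0,\cdot)$ is a decreasing homeomorphism of $\R$ onto $I$.
Hence $g(\tau_0,\cdot)\in C^1(I)$, and $-g_\pi(\tau,\pi)\to y_0$ as
$(\tau,\pi)\to(\tau_0,p_0)$.

\begin{thm}[Jump formula]\label{th:jump}
Let $\tau_0$ be a transversal zero with $\beta_0\ne0$, and let $y_0\in\R$. Then
$u_y(\tau_0,\cdot)$ has negative right and left derivatives $u_{yy}^+$ and
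$u_{yy}^-$ at $y_0$. In the notation \eqref{eq:not},
\begin{equation}\label{eq:jump}
\frac1{u_{yy}^+}-\frac1{u_{yy}^-}
=\frac{\beta_0|\beta_0|}{\beta_0'\,p_0}\,\mu(\{c\}).
\end{equation}
\end{thm}
\begin{proof}
Put $M=\mu(\{c\})$ and $\xi_0=|\beta_0'|p_0/(2|\beta_0|)$. Uniformly for
$|\xi|\le\xi_0$ and $0\le s\le1$, as $\eps\downarrow0$,
\[
\kappa\big(\beta(\tau_0-\eps s)(p_0+\eps\xi)-c\big)
=\eps\big(\kappa\beta_0\xi+|\beta_0'|p_0s\big)+o(\eps).
\]
For $s=1$ this is at least a positive multiple of $\eps$, while
$\nu(\tau_0-\eps)=O(\eps^2)$. So \eqref{eq:ahead} holds, and Proposition
\ref{prop:limit} gives $\rho(\tau_0-\eps,p_0+\eps\xi)\to1/q_0$ uniformly in
$\xi$. Moreover, up to an affine function of $\psi$,
\[
H(\psi)=M\big(\kappa(c-\psi)\big)^++o(|\psi-c|).
\]
We insert these facts in Lemma \ref{lem:hopf} on $[\tau_0-\eps,\tau_0]$. After
subtraction of suitable affine functions of $\xi$, the convex functions
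$\eps^{-2}g(\tau_0,p_0+\eps\xi)$ converge uniformly on $[-\xi_0,\xi_0]$ to
\[
f(\xi)=\frac{\xi^2}{2q_0}+M\int_0^1\big(-\kappa\beta_0\xi-|\beta_0'|p_0s\big)^+ds
=\frac{\xi^2}{2q_0}+\frac{M\,[(-\kappa\beta_0\xi)^+]^2}{2|\beta_0'|p_0}.
\]
The limit is $C^1$, so by convexity the derivatives converge too. As $f'(0)=0$,
\[
\eps^{-1}\big(g_\pi(\tau_0,p_0+\eps\xi)-g_\pi(\tau_0,p_0)\big)\to f'(\xi),
\qquad|\xi|<\xi_0 .
\]
Thus $g_\pi(\tau_0,\cdot)$ has one-sided derivatives $g_{\pi\pi}^\pm$ at $p_0$.
They equal $1/q_0$ on the side where $\beta_0\beta_0'\xi<0$, and
$1/q_0+M\beta_0^2/(|\beta_0'|p_0)$ on the other side. Since $-g_\pi$ is the
inverse of the decreasing function $u_y$, we have
$1/u_{yy}^\pm=-g_{\pi\pi}^\mp$, and \eqref{eq:jump} follows.
\end{proof}

\begin{thm}\label{th:criterion}
Assume that all zeros of $R$ in $(0,T]$ are transversal. Then the HJB equation
has a regular solution if and only if $h_0$ has no affine piece with slope in
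\[
\Sigma=\bigcup\big\{\beta(\tau_0)\,I:\ 0<\tau_0\le T,\ R(\tau_0)=0,\
\beta(\tau_0)\ne0\big\}.
\]
If there is such a piece, then for some $t<T$ the function $V(t,\cdot)$ is not
twice differentiable in the direction $B$ at any point of a closed affine
hyperplane of $X$.
\end{thm}
\begin{proof}
The zeros are isolated, hence finite in number. Suppose there is no such piece.
By Proposition \ref{prop:limit}(ii), $q$ has a limit along $\tau\neq\tau_0$ at
every point $(\tau_0,y_0)$ with $R(\tau_0)=0$. So $q$ extends continuously to
$[0,T]\times\R$, and the identity $p(\tau,y)-p(\tau,y')=\int_y^{y'}q(\tau,\cdot)$
extends with it. Thus $u\in C^{0,2}$, and Remark \ref{rmk:transfer} applies.

Suppose instead that an affine piece has slope $c\in\beta(\tau_0)I$, with
$\tau_0$ as in the definition of $\Sigma$. By Proposition \ref{prop:red}(iii),
$c=\beta(\tau_0)p(\tau_0,y_0)$ for some $y_0$. On the hyperplane
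$\cp{w(\tau_0)}{x}=y_0$ we have
\[
V(T-\tau_0,x+sB)=u(\tau_0,y_0+s\beta(\tau_0)).
\]
By Theorem \ref{th:jump} this is not twice differentiable at $s=0$. Proposition
\ref{prop:unique} then excludes regular solutions.
\end{proof}

\begin{rmk}
Under transversality, every strictly convex cost is therefore covered by the
verification theorem of \cite{GM}. If $b_1=0$, $b_0>0$ and the zeros of $R$ are
simple, then $\beta=b_0R$, the zeros are transversal and $\Sigma$ is empty. If
$a_1=0$ there are no zeros. In this sense the jump requires both delays.
\end{rmk}

\section{H\"older estimates for the Hessian}\label{sec:holder}

Let $0<\alpha<1$, and let $[\,\cdot\,]_\alpha$ denote the H\"older seminorm on
$\R$. We need the classical estimate
\begin{equation}\label{eq:schauder}
\Big[\int_0^S\partial^2\Gamma_{S-s}*f(s)\,ds\Big]_\alpha
\le C_\alpha\sup_{s\le S}\,[f(s)]_\alpha .
\end{equation}
For an increment $h$, it follows on splitting the integral at $S-s=h^2$ and
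using $|\partial^k\Gamma_s*f|\le Cs^{(\alpha-k)/2}[f]_\alpha$ for $k=2,3$. With
one derivative or none in place of two, and $S$ bounded, the left side is at
most $C\sup|f|$.

If $H'$ is locally $\alpha$-H\"older, then \eqref{eq:duhamel} and
\eqref{eq:schauder} bound $u(\tau,\cdot)$ in $C^{3,\alpha}_{\rm loc}$, locally
uniformly on $\{\tau>0:R(\tau)\ne0\}$. The next theorem shows that, in general,
exactly one derivative is lost in the estimates that are uniform up to a
transversal zero with $\beta\neq0$.

\begin{thm}\label{th:holder}
Let $\tau_0$ be a transversal zero with $\beta_0\ne0$, let $y_0\in\R$ and
$0<\alpha<1$. In the notation \eqref{eq:not}, the following are equivalent:
\begin{itemize}
\item[(i)] $H$ is of class $C^{1,\alpha}$ in a neighbourhood of $c$;
\item[(ii)] on some fixed neighbourhood of $y_0$, the $C^\alpha$ norms of
$u_{yy}(\tau,\cdot)$ stay bounded as $\tau\uparrow\tau_0$.
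\end{itemize}
\end{thm}
\begin{proof}
By Proposition \ref{prop:limit}(i), the changes of variable $\pi=p(\tau,y)$ are
uniformly bi-Lipschitz near $(\tau_0,y_0)$. Hence (ii) is equivalent to a
uniform $C^\alpha$ bound for $\rho(\tau,\cdot)$ near $p_0$.

Assume (i). We work on a small rectangle $[\tau_1,\tau_0)\times J$, where $J$
is an open interval containing $p_0$. Put
\[
F=\frac{\beta^2}{\beta'}\,\frac{H'(\beta\pi)}{\pi},\qquad
E=\Big(\frac{\beta^2}{\beta'}\Big)'\,\frac{H'(\beta\pi)}{\pi}.
\]
The $C^\alpha(J)$ norm of $F$ is bounded in $\tau$, and that of $E$ is
integrable. In the sense of distributions
$F_\tau=\partial_\pi^2[H(\beta\pi)]+E$, so \eqref{eq:g} gives
\[
(\rho-F)_\tau=-\nu\,(1/\rho)_{\pi\pi}-E .
\]
Since $\mu(\{c\})=0$, Proposition \ref{prop:limit}(ii) shows that
$\rho\to1/q_0$ at $(\tau_0,p_0)$. The function $N(\rho)=-1/\rho-q_0^2\rho$ has
derivative zero at $1/q_0$. We may therefore shrink the rectangle so that
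$|N'|\le\eta:=q_0^2/(2C_\alpha)$ on an interval containing the values of
$\rho$. Take $\chi\in C_c^\infty(J)$ with $0\le\chi\le1$ and $\chi=1$ near
$p_0$. The function $\Phi=\chi(\rho-F)$ solves
\[
\Phi_\tau-q_0^2\nu\Phi_{\pi\pi}
=\nu\Big[\big(q_0^2\chi F+\chi N(\rho)\big)_{\pi\pi}
+2(\chi'/\rho)_\pi-\chi''/\rho\Big]-\chi E .
\]
For $\pi,\pi'\in J$ we have
\[
\chi(\pi)\,|N(\rho(\pi))-N(\rho(\pi'))|
\le\eta\,|(\chi\rho)(\pi)-(\chi\rho)(\pi')|+C|\chi(\pi)-\chi(\pi')|,
\]
whence $[\chi N(\rho)]_\alpha\le\eta[\Phi]_\alpha+C$. We apply Duhamel's
formula and \eqref{eq:schauder} with the clock $S=q_0^2\int_{\tau_1}^\tau\nu$.
The quantity $\omega(\tau)=\sup_{\tau_1\le\theta\le\tau}[\Phi(\theta)]_\alpha$
then satisfies
\[
\omega(\tau)\le C+C_\alpha q_0^{-2}\eta\,\omega(\tau)=C+\tfrac12\omega(\tau),
\]
with $C$ independent of $\tau<\tau_0$. By Proposition \ref{prop:red}(ii),
$\omega(\tau)$ is finite. Hence $\omega\le2C$, which gives (ii).

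Assume (ii). For $\xi$ near $\log p_0$ and $\tau$ near $\tau_0$ put
\[
\hat g(\tau,\xi)=g(\tau,e^\xi),\qquad l(\tau)=\log(\beta(\tau)/\beta_0),
\]
and let $\mathcal H$ be a primitive of $\xi\mapsto H(\beta_0e^\xi)$. Since
$l'(\tau_0)\ne0$, every small $h$ of a suitable sign equals $l(\tau')$ for some
$\tau'<\tau_0$ with $\tau_0-\tau'=O(|h|)$. By \eqref{eq:g} and \eqref{eq:nu},
$\hat g_\tau=\mathcal H'(\xi+l(\tau))+O(h^2)$ on $(\tau',\tau_0)$. Multiplying
by $l'$ and integrating, we get
\[
\mathcal H(\xi)-\mathcal H(\xi+h)
=\big[l'\hat g(\cdot,\xi)\big]_{\tau'}^{\tau_0}
-\int_{\tau'}^{\tau_0}l''(\tau)\hat g(\tau,\xi)\,d\tau+O(|h|^3).
\]
Let $\Delta_h$ be the forward difference in $\xi$. The functions
$\hat g(\tau,\cdot)$ are bounded in $C^{2,\alpha}$, so
$\Delta_h^3\hat g=O(|h|^{2+\alpha})$ for $\tau<\tau_0$, and by continuity also
for $\tau=\tau_0$. As $l''$ is integrable, we obtain
$\Delta_h^4\mathcal H=O(|h|^{2+\alpha})$ uniformly near $\log p_0$. A continuous
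function whose fourth differences obey this bound is locally of class
$C^{2,\alpha}$ (see \cite[Chapter 2]{DL}). This proves (i).
\end{proof}

\section{Two examples}\label{sec:examples}

For the first example take any $\sigma>0$, any $T\ge\pi/2$ (here $\pi$ has its
usual meaning), and
\[
r=2,\quad a_0=0,\quad a_1\equiv-1,\quad b_0=1,\quad b_1\equiv1,\quad
\varphi_0(y)=-\log(1+e^{-y}).
\]
Then $I=(0,1)$, and on $[0,2]$ we have
\[
R(\tau)=\cos\tau,\qquad\beta(\tau)=\cos\tau+\sin\tau .
\]
So $T^*=\pi/2$ is a transversal zero, with $\beta_0=1$ and $\beta_0'=-1$. The
cost
\[
h_0(z)=\frac z2+\int_1^{z\vee1}(z-s)\,e^{-1/(s-1)}\,ds
\]
is $C^\infty$, convex, increasing and superlinear. It describes a constant unit
price up to the rate $z=1$ and a rising price beyond it, so $\mu(\{1/2\})=1$.
At the point $y_0$ where $u_y(T^*,y_0)=1/2$, formula \eqref{eq:jump} reads
\[
\frac1{u_{yy}^+}-\frac1{u_{yy}^-}=-2 .
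\]
Hence $V(T-T^*,\cdot)$ is $C^{1,1}$ but not twice differentiable, and there is
no regular solution, however large $\sigma$ is.

The singular hyperplane contains economically meaningful states. Constant
histories $\bar y,\bar z\ge0$ of goodwill and advertising correspond, by
\cite[Section 3]{GM}, to $x_0=\bar y$ and $x_1(\xi)=(\bar z-\bar y)(\xi+2)$.
Then $\cp{w(T^*)}{x}$ is a positive multiple of $\bar z-\bar y$, and takes
every real value.

The example is also stable. Perturb $a_0$ and $b_0$ slightly, $a_1$ slightly in
$L^2$, and $b_1$ slightly in $W^{1,1}$. Then $R$ and $\beta$ change little in
$C^1([0,2])$. A transversal zero $\tau_0$ with $1/2\in\beta(\tau_0)I$ persists,
and for $T>\pi/2$ so does the failure of second differentiability.

With the original kernels and utility and $\pi/2\le T\le2$, consider instead
the polynomial cost $h_0(z)=z/2+z^k/k$, where $k\ge3$. A regular solution
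exists by Theorem \ref{th:criterion}. Since $H'(\psi)=((\psi-1/2)^+)^{1/(k-1)}$,
Theorem \ref{th:holder} shows that the best local H\"older exponent of
$V_{xx}(t,\cdot)$ that is uniform as $t\downarrow T-T^*$ is exactly $1/(k-1)$.
No positive exponent serves for all strictly convex polynomial costs.

\medskip

The second example shows that without transversality even a uniformly convex
quadratic cost can fail, and on almost the whole horizon. Let $T=r$, $a_0=0$
and $b_1\equiv1$, and fix any $\tau_0\in(0,r)$. Choose $R\in C^\infty([0,r])$
with $R(0)=1$, $R'(0)=0$, $R>0$ on $[0,\tau_0)$ and $R=0$ on $[\tau_0,r]$. On
$[0,r]$ this is the fundamental solution for $a_1(\xi)=k(-\xi)$, where $k$ is
the continuous solution of the Volterra equation
\[
R''(\tau)=k(\tau)+\int_0^\tau k(s)R'(\tau-s)\,ds .
\]
On $[\tau_0,r]$ we have $\nu=0$ and $\beta\equiv\beta_0=\int_0^{\tau_0}R>0$.
For any admissible utility, take $h_0(z)=cz+z^2/2$ with $c\in\beta_0I$. Lemma
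\ref{lem:hopf} gives
\[
g(\tau,\xi)=g(\tau_0,\xi)+\tfrac12(\tau-\tau_0)\big[(\beta_0\xi-c)^+\big]^2,
\qquad\tau_0\le\tau\le r,\quad\xi\in I .
\]
So $g(\tau,\cdot)$ is twice differentiable at $c/\beta_0$ for at most one such
$\tau$. Since $H_n''\le1$, \eqref{eq:PQ} shows that $e^{-Cs}Q_s$ is a
supermartingale. Therefore
\[
q_n(\tau,y)\ge e^{-Cr}\,\E\,q_n(\tau_0/2,Z_{\tau-\tau_0/2}),
\]
and by Proposition \ref{prop:red}(ii) the right side is locally bounded away
from zero for $n$ large. Thus $p(\tau,\cdot)$ is locally bi-Lipschitz, and it
is differentiable at a point exactly when its inverse is differentiable at the
image. We conclude that $V(t,\cdot)$ fails to be twice differentiable for every
$t\in[0,T-\tau_0]$, with at most one exception.

\end{document}
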